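# Identifying the Pre-selection T Cell Repertoire from Out-of-Frame Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-selection repertoire of T cell receptors (TCRs) has been proposed as an instrumental variable for the effects of TCRs on disease. This instrument is never observed. It is extrapolated from failed genes, none of which lies in its support. We ask when the extrapolation is identified, and show that no biophysical model is needed. It suffices that the two halves of the gene are independent given a hidden state, even though the cut between them is unobserved. Under a checkable rank condition, the unseen reading frame is $P_0=P_2P_1^+P_2$, where $P_1$ and $P_2$ are matrix-valued tables of the two shifted frames. A second argument, for bounded lengths, works within a single pair of genes. For halves of at most $\ell$ nucleotides, almost every distribution with $4^{\ell-4}$ hidden states is identified, and none is once more than $4^\ell$ states are allowed. Under a mild germline condition, the standard recombination model identifies the repertoire at every positive parameter value, although its parameters are not identified.

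---

A T cell assembles its receptor gene by V(D)J recombination, which joins DNA segments while deleting and inserting random nucleotides. The genetic code is read in triplets, so about two attempts in three end out of frame and yield no receptor. These failed genes persist in cells whose other chromosome succeeded. They record what recombination produces before selection acts.

Weinstein, Wood and Blei (2024) build a causal inference method, CAIRE, on this record. Their instrument is a patient's *pre-selection repertoire*, the distribution of working receptors that recombination generates. They show that it identifies the effect of adding a TCR to the patient. Their theorem treats the instrument as observed, but in practice it is imputed. A parametric model is fit to the failed genes, and working genes are simulated from the fit.

Do the failed genes determine the instrument? Every sequence we care about is missing with probability one, so no reweighting can recover it. Nor can we simply tabulate the deletions and insertions, since a typical sequence can be made in dozens of ways (Murugan et al., 2012). And if the answer depends on the details of one parametric model, then so does every causal estimate.

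Our starting point is that reading frames add. If a gene is made of two independent halves, each half appears in out-of-frame genes, paired with partners of the wrong length. We cannot see where one half ends. But if we replace each nucleotide by a matrix, the product along the gene is the product of its halves wherever the cut lies. The three frames then form a geometric progression, and any two determine the third.

**Contribution.** We prove two nonparametric identification theorems for the pre-selection repertoire. The first gives a closed formula and needs no bound on sequence length. The second allows arbitrary dependence on the V and J genes. It determines, up to a constant factor, how many hidden states can be tolerated. Both yield error bounds for estimation. We then verify their conditions for the recombination model that CAIRE uses.

**Related Work.** The closest work is Murugan et al. (2012). They introduced the recombination model and checked by simulation that fitting it to out-of-frame sequences returns the generating parameters. Marcou et al. (2018), who developed the software IGoR, and Slabodkin et al. (2021) give further simulation evidence. We know of no previous identification theorem for this problem, parametric or otherwise. Mandalapu et al. (2026) prove guarantees for a different task, reconstructing a germline gene under a known trimming channel.

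Other results on extrapolating beyond the observed support use smoothness (Daskalakis et al., 2021), or low rank between two observed factors (Simchowitz et al., 2023). Here the sample space is discrete and the factors are hidden.

Several of our tools are classical. The matrix identity in Lemma 1 underlies linear realization theory (Ho and Kalman, 1966) and spectral learning (Hsu et al., 2012). A similar pseudoinverse appears in causal inference with proxies (Miao et al., 2018). Extracting the coefficient of a word by substituting matrices comes from noncommutative identity testing (Arvind et al., 2010). Comparing factorizations from the top degree down is standard in free algebras (Cohn, 2006), though here every third degree is missing. We prove generic statements by exhibiting one good point, as in Allman et al. (2009).

## 1 Learning the Pre-selection Repertoire

We first describe the data and the model (Section 1.1). We then identify the repertoire (Sections 1.2 and 1.3) and estimate it (Section 1.4).

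### 1.1 A Model of Recombination

Fix one patient. We use the following variables.

- *Genes: $v,j$.* Each sequence uses one V gene and one J gene, from finite lists. We read them from the untrimmed flanks.
- *Junction: $w$.* In each gene, fix a codon boundary beyond the reach of trimming. The junction is the word over $\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$ between the two boundaries. Its *frame* is its length $|w|$ modulo 3. Frame 0 is in frame.
- *Weights: $\mu(v,w,j)$.* This is the probability that recombination generates $(v,w,j)$, divided by the probability of being out of frame.
- *Data: $q^{\rm out}$.* The restriction of $\mu$ to frames 1 and 2 is a probability distribution. Sequencing samples from it.
- *Instrument: $q^z$.* Restrict $\mu$ to frame 0, discard genes that are still nonproductive, translate to amino acids and normalize. We assume that the retained mass is positive.

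In the causal model of Weinstein et al., $q^z$ is independent of the confounder $u$ and the fitness function $r$. The mature repertoire is $q^a(x)\propto r(x)q^z(x)$, and the outcome is $y\sim \mathrm p(y\mid q^a,u)$. Their Theorem 1 assumes positivity, meaning that the intervened repertoires have positive density given $r$. It states that adding the TCR $a_\star$ at dose $\epsilon$ gives
$$
\mathrm p(y;\mathrm{do}_\epsilon(a_\star))=\iint \mathrm p\big(y\mid(1-\epsilon)q^a+\epsilon\delta_{a_\star},\,r\big)\,\mathrm p(q^a,r)\,\mathrm dq^a\,\mathrm dr, \tag{1}
$$
where $r\propto q^a/q^z$.

Without an assumption that links the frames, this effect is not identified from $(q^{\rm out},q^a,y)$. Take two TCRs, and give all patients the same $q^{\rm out}$. In one population, $\operatorname{logit}q^z$ and $u$ are independent standard normals, the first TCR has relative fitness $e^u$, and $y=u$. In another, there is no selection, $\operatorname{logit}q^z\sim N(0,2)$, and $y\sim N(\frac12\operatorname{logit}q^a,\frac12)$. The observables have the same distribution. The first TCR has no effect in one population and a positive effect in the other.

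Our link is a conditional independence.

**Definition 1 (Split model).** *The junction is a concatenation $w=w'w''$, and there is a hidden state $h\in\{1,\dots,H\}$ such that*
$$(v,w')\ \perp\ (w'',j)\ \mid\ h.$$

The distribution of each half is arbitrary and may have unbounded length. Neither $h$ nor the position of the cut is observed. The state might record which chromosome was rearranged, or the activity of an enzyme that acts on both halves.

### 1.2 Identifying the Missing Frame

An *encoding* $\chi$ assigns to each nucleotide $c$ a real $d\times d$ matrix $\chi_c$ of operator norm at most one. It maps a word to the product $\chi(w)=\chi_{w_1}\cdots\chi_{w_{|w|}}$, and the empty word to the identity. The *frame table* $P_k[\chi]$ is the block matrix with blocks
$$
P_k[\chi]_{vj}=\sum_{|w|\equiv k\ (\mathrm{mod}\ 3)}\mu(v,w,j)\,\chi(w).
$$
When $d=1$ and every $\chi_c=1$, this is the table of V–J gene usage in frame $k$. The data determine $P_1$ and $P_2$. We want $P_0$.

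In the split model, $P_1[\chi]$ has rank at most $3Hd$. We say that the *rank condition* holds at $\chi$ if equality holds. This is a property of the observed distribution.

**Theorem 1 (The missing frame is identified).** *Let $\mu$ follow the split model with $H$ states. At every encoding where the rank condition holds,*
$$
P_0=P_2\,P_1^+\,P_2=P_1\,P_2^+\,P_1, \tag{2}
$$
*where $+$ denotes the Moore–Penrose inverse. If the rank condition holds at even one encoding, then $\mu$ is the only member of the split model with $H$ states that has this $q^{\rm out}$. In particular, $q^z$ is identified.*

The proof is in Appendix A.2, which also gives a formula for the weight of each individual sequence. The arithmetic behind (2) is $2-1+2\equiv0 \pmod 3$.

Equation (2) does not involve $H$, the cut, or any germline sequence. It is testable, since both of its expressions for $P_0$ are observed. It also tolerates frame-dependent detection. If frames 1 and 2 are detected at unknown rates $c_1$ and $c_2$, then $P_2P_1^+P_2$ changes by a constant factor that does not depend on $\chi$, and $q^z$ is unaffected.

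Both shifted frames are needed. Multiply the weight of left halves in frame $i$ by $c_i$, and divide the weight of right halves in frame $1-i$ by $c_i$. Frame 1 is unchanged, but the three contributions to frame 0 are multiplied by the ratios $c_i/c_{i+1}$. The same rescaling shows that a doublet genetic code, with only one shifted frame, would not permit identification.

### 1.3 Identification Within One Gene Pair

Theorem 1 compares different genes, and it needs at least $3H$ of each kind. We now let everything depend on both genes. Some restriction on the cut is then necessary, or the left half could be the whole junction.

**Definition 2 (Capped model).** *There is a known set of allowed gene pairs, each with known caps $\ell,\ell'\ge3$. The junction is $w=w'w''$, with $|w'|\le\ell$, $|w''|\le\ell'$, and*
$$w'\perp w''\mid v,j,h,\qquad h\in\{1,\dots,H\}.$$

Fix a pair $(v,j)$. Identify a function $\phi$ on words with the polynomial $\sum_w\phi(w)w$ in four noncommuting letters. The pair's weights then factor as $\mu=fg$, where $f$ is a row and $g$ is a column of $H$ polynomials.

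Let $f_i$ be the part of $f$ of degree $\ell-i$, and let $g_i$ be the part of $g$ of degree $\ell'-i$. Parts of negative degree are zero. The weights at *level* $k$, meaning length $\ell+\ell'-k$, are
$$
\mu_k=\sum_{i=0}^k f_i\,g_{k-i}. \tag{3}
$$
Every third level is missing. Below, $\alpha_i$ and $\beta_i$ range over real homogeneous polynomial vectors with the shapes and degrees of $f_i$ and $g_i$.

**Definition 3 (General position).** *The factors $(f,g)$ are in general position if the following hold.*

*(A) The $4H$ entries of $f_0,\dots,f_3$, marginalized onto their first $\ell-3$ letters, are linearly independent. So are those of $g_0,\dots,g_3$, marginalized onto their last $\ell'-3$ letters.*

*(B) For $k\ge1$, the map $(\alpha_k,\beta_k)\mapsto f_0\beta_k+\alpha_kg_0$ is injective.*

*(C) For $k\ge2$, the map $(\alpha_k,\alpha_{k+1},\beta_k,\beta_{k+1})\mapsto f_0\beta_{k+1}+f_1\beta_k+\alpha_kg_1+\alpha_{k+1}g_0$ is injective.*

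Condition (A) says that the longest halves carry information about their length and state. Conditions (B) and (C) say that the end of a long left half cannot be mistaken for the start of a long right half.

**Theorem 2 (One gene pair suffices).** *Suppose a pair's weights $\mu$ have factors in general position. There are constants $C,\delta_0>0$ with the following property. If $\mu'$ is in the same capped model, and the out-of-frame parts of $\mu$ and $\mu'$ on this pair are at $\ell^1$ distance $\delta\le\delta_0$, then on this pair*
$$\|\mu'-\mu\|_1\le C\delta.$$
*In particular, the pair's in-frame weights are identified.*

The competitor $\mu'$ need not be in general position. The proof is in Appendix A.3. How strongly may the two halves depend on each other?

**Theorem 3 (The number of hidden states).** *Let $L=\min(\ell,\ell')$.*

*(i) If $H\le4^{L-4}$, then Lebesgue almost every $(f,g)$ is in general position, so its in-frame weights are identified.*

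*(ii) If $H>4^L$, then the data place no constraint on the in-frame weights of junctions of length at most $\ell+\ell'$.*

The proof is in Appendix A.4. A word of $L$ nucleotides holds $2L$ bits. So the halves may share all but eight of those bits, and the missing frame is still generically determined.

Either identification theorem supplies the missing step in the causal argument.

**Corollary 1 (TCR effects are identified from sequenced quantities).** *Suppose every patient's weights satisfy the hypotheses of Theorem 1, or every patient's weights satisfy those of Theorem 2 at each allowed pair. Then the distribution of $(q^{\rm out},q^a,y)$ determines that of $(q^z,q^a,y)$. Under the assumptions of Weinstein et al., it therefore determines the effect (1).*

### 1.4 Estimating the Repertoire

Suppose we have $b$ independent reads from $q^{\rm out}$. For a given encoding, let $\hat P_1$ and $\hat P_2$ be the empirical frame tables. Truncate the singular value decomposition of $\hat P_1$ to rank $3Hd$, and let $\hat P_1^\dagger$ be the pseudoinverse of the result.

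**Proposition 1 (Estimation error).**

*(i) In the split model, let $\sigma>0$ be the $3Hd$-th largest singular value of $P_1$. For $\eta\in(0,1)$, put $\delta=\sqrt{d/b}\,\big(1+\sqrt{2\log(1/\eta)}\big)$. If $\delta\le\sigma/3$, then with probability at least $1-\eta$,*
$$\|\hat P_2\hat P_1^\dagger\hat P_2-P_0\|\le9\delta/\sigma^2$$
*in operator norm.*

*(ii) In the capped model, suppose every allowed pair is in general position. Let $\hat\mu$ be any member of the model whose out-of-frame likelihood is at least that of the truth. Then $\|\hat q^z-q^z\|_1=O_P(b^{-1/2})$.*

The proof is in Appendix B. Part (i) requires no alignment of the junction and no iterative fitting. Part (ii) covers any parameterization of the two halves, including neural ones, whether or not its parameters are identified.

## 2 Application: The V(D)J Model

We now apply these results to the model of Murugan et al. (2012) and Marcou et al. (2018), without sequencing errors. It draws genes from a distribution $P(V,D,J)$ and trims their ends. It then inserts a Markov chain of nucleotides on each side of the D gene. Palindromic nucleotides are treated as part of the untrimmed genes.

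We cut just before the D segment:
$$
w'=(\text{trimmed V})(\text{insertion}),\qquad w''=(\text{trimmed D})(\text{insertion})(\text{trimmed J}).
$$
These halves are independent given $(v,j)$. If $P(V,D,J)=P(V)P(D,J)$, the model is also a split model with $H=1$.

Weinstein et al. state that this model's parameters can be identified from nonproductive sequences. Taken literally, this is false. The two trimmings of a D gene have a free joint distribution, and trimmings that leave the same letters cannot be told apart. What their method needs is $q^z$, and we show that it is identified.

For a gene pair, write $V$ and $J$ for the untrimmed portions of the genes inside the junction. Let $n_1,n_2\ge3$ be the maximum insertion lengths. Let $\lambda\ge3$ be the greatest length of a D gene allowed with the pair. The caps are $\ell=|V|+n_1$ and $\ell'=\lambda+n_2+|J|$.

We assume the model allows untrimmed D genes, and trims of $0,1,2,3$ letters from $V$ and from $J$. A parameter is *positive* if every allowed combination of genes, trims and inserted words has positive probability. Let $\mathcal D$ be the set of substrings of length $\lambda-1$ of the pair's D genes. We use two conditions on the germline.

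- **(G1)** At no position do the words of $\mathcal D$ use all four nucleotides.
- **(G2)** $V$ does not contain $\lambda-2$ consecutive letters of a D gene.

Condition (G1) is automatic for two D genes of different lengths, as at the human $\beta$ locus, because then $|\mathcal D|\le3$. Condition (G2) excludes only a V gene that contains nearly a whole D gene.

**Theorem 4 (The V(D)J model identifies the repertoire).**

*(i) Let $P(V,D,J)$ be unrestricted, and suppose (G1) and (G2) hold for each allowed pair. At every positive parameter, each pair is in general position with $H=1$. So $q^z$ is identified.*

*(ii) Let $P(V,D,J)=P(V)P(D,J)$. Suppose that three V genes have longest left halves in three different frames, and that three J genes have longest right halves in three different frames. At every positive parameter, the rank condition holds with $H=1$ at some scalar encoding.*

*(iii) Consider a mixture of $H$ models with $P(V,D,J)=P(V)P(D,J)$, with at least $3H$ genes of each of the types V and J. At almost every parameter, the rank condition holds at the encoding $\chi_c=1$.*

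The proof is in Appendix C. In each case, identification holds against every competitor in the corresponding nonparametric model. The human $\beta$ locus has 48 V genes and 13 J genes (Murugan et al., 2012), so part (iii) allows up to four hidden states.

## 3 Discussion

The extrapolation that produces CAIRE's instrument does not require a biophysical model of trimming and insertion. It follows from a conditional independence between the two halves of the gene, together with the availability of two shifted frames.

**Assumptions and limitations.** We inherit the premise that out-of-frame reads are unselected draws from recombination. We assume that the reads are free of errors and reveal the V and J genes. Instrument validity and positivity remain separate assumptions.

The constants in our bounds can be poor. When the frame of each half is nearly uniform, $\sigma$ is small at the encoding $\chi_c=1$. Theorem 2 works down from the longest junctions, which are very rare, so its constant gives no practical sample size. We have not analyzed data, or checked the germline conditions against a reference database.

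**Future work.** Choosing the encoding to maximize $\sigma$ may turn (2) into a practical check on fitted recombination models. Theorem 4 does not cover the $\alpha$ chain, which has no D segment. Theorem 3 leaves a factor of 256 between its two bounds.

**Outlook.** Nonproductive sequences serve as the baseline for many measurements of selection on immune receptors. Our results state an assumption under which that baseline is determined by the data, and show that the assumption has testable consequences.

## A Details on Identification

### A.1 Two lemmas

Matrix norms are operator norms unless stated otherwise.

**Lemma 1 (Continuing a progression).** *Let $M_k=FT^kG$ for $k=0,1,2$, where $T$ is $N\times N$. Let $\hat M_0,\hat M_1$ be any matrices with $\|\hat M_k-M_k\|\le\delta$, and suppose $\hat M_0$, $\hat M_1$ and $M_1$ have norm at most one. Suppose the $N$-th singular value $s$ of $\hat M_0$ is positive and at least $2\delta$. Let $\hat M_0^\dagger$ be the pseudoinverse of its rank-$N$ truncation. Then*
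$$\|\hat M_1\hat M_0^\dagger\hat M_1-M_2\|\le4\delta/s^2.$$
*In particular, $M_2=M_1M_0^+M_1$ when $M_0$ has rank $N$.*

*Proof.* Let $U$ and $W$ hold the top $N$ left and right singular vectors of $\hat M_0$. Put $\hat K=U^\top\hat M_0W$ and $K=U^\top M_0W$, so that $\hat M_0^\dagger=W\hat K^{-1}U^\top$.

We have $\|\hat K^{-1}\|=1/s$ and $\|K-\hat K\|\le\delta\le s/2$. So $K$ is invertible, $\|K^{-1}\|\le2/s$, and $\|K^{-1}-\hat K^{-1}\|\le2\delta/s^2$.

Now $K=(U^\top F)(GW)$ is a product of square matrices, so both are invertible. Hence
$$
M_1WK^{-1}U^\top M_1=FT\,(GW)K^{-1}(U^\top F)\,TG=FT^2G=M_2.
$$
Replacing $K^{-1}$ by $\hat K^{-1}$ changes the left side by at most $2\delta/s^2$. Then replacing both copies of $M_1$ by $\hat M_1$ changes it by at most $2\delta/s$. Since $s\le1$, the bound follows. The last claim is the case $\delta=0$, in which the norm bounds are not needed. ∎

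**Lemma 2 (Encodings separate words).** *Let $\phi$ be a summable function on words, and put $\phi[\chi]=\sum_w\phi(w)\chi(w)$. If $\phi[\chi]=0$ on a nonempty relatively open set of $d$-dimensional encodings, then $\phi(w)=0$ whenever $|w|<d$.*

*Proof.* The encodings form a convex body. On its interior $\phi[\chi]$ is real analytic, since the series converges uniformly for complex matrices of norm less than one. So it vanishes throughout the interior.

Given $w$ with $|w|<d$, take
$$\chi^w_c=\tfrac12\sum_{i:\,w_i=c}e_ie_{i+1}^\top.$$
These matrices have norm at most $1/2$. The $(1,|w|+1)$ entry of $\chi^w(x)$ is $2^{-|w|}$ if $x=w$, and zero otherwise. So that entry of $\phi[\chi^w]$ is $2^{-|w|}\phi(w)$. ∎

### A.2 Proof of Theorem 1

In the split model there are summable $f^h,g^h\ge0$ such that
$$
\mu(v,w,j)=\sum_h\sum_{w=w'w''}f^h(v,w')\,g^h(w'',j).
$$
Fix an encoding. For each state $h$ and each $i\in\mathbb Z/3$, define the blocks
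$$
F_{v,(h,i)}=\sum_{|w'|\equiv i}f^h(v,w')\chi(w'),\qquad
G_{(h,i),j}=\sum_{|w''|\equiv-i}g^h(w'',j)\chi(w'').
$$
Let $S$ be the $3Hd\times3Hd$ permutation matrix with $(SG)_{(h,i),j}=G_{(h,i-1),j}$. Since $\chi(w'w'')=\chi(w')\chi(w'')$,
$$
P_k=FS^kG,\qquad S^3=I. \tag{4}
$$

Suppose the rank condition holds. Then $F$ is injective and $G$ is surjective, so $P_2$ also has rank $3Hd$. Apply Lemma 1 to $(P_1,P_2,P_0)$ with $T=S$, and to $(P_2,P_1,P_0)$ with $T=S^{-1}$. This gives (2).

Now let $\mu'$ be another member of the model with the same $q^{\rm out}$. It has the same $P_1$ and $P_2$. So by (2), it has the same $P_0$ wherever the rank condition holds.

If the condition holds at $\chi$, it holds at the direct sum of any number of copies of $\chi$. It also holds near each such direct sum, because rank is lower semicontinuous and is already maximal. So $P_0=P_0'$ on nonempty open sets of encodings of arbitrarily large dimension. Applying Lemma 2 to each block gives $\mu=\mu'$. ∎

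**Individual sequences.** Suppose the rank condition holds at some scalar encoding $\chi_c=t_0$. By analyticity it holds at $\chi_c=t$ for all small $t\neq0$. Given an in-frame word $w$, take $d=|w|+1$ and the encoding $tI+\chi^w_c$.

After reordering, $P_1$ is block triangular with $d$ copies of the scalar table on its diagonal. So the rank condition holds at this encoding too. By (2) and continuity,
$$
\mu(v,w,j)=2^{|w|}\lim_{t\to0}\big[(P_2P_1^+P_2)_{vj}\big]_{1,d}.
$$

### A.3 Proof of Theorem 2

Write $\mu'=f'g'$. The constants in $O(\delta)$ depend only on $(f,g)$, and we decrease $\delta_0$ finitely many times. At each out-of-frame level, $\mu'_k-\mu_k=O(\delta)$.

**The top two levels.** We show that $\mu'_k-\mu_k=O(\delta)$ for $k=0,1$. Suppose one of these levels, $k$, is in frame. Then levels $k+1$ and $K=k+2\le3$ are out of frame.

Write a word at level $m\le3$ as $s\,x\,t$, with $|s|=\ell-3$ and $|t|=\ell'-3$. Let $Q_m$ be the block matrix with blocks
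$$(Q_m)_{st}=\sum_x\mu_m(sxt)\,\chi(x).$$
In each term of (3), the prefix $s$ lies in the left half and the suffix $t$ lies in the right half. Therefore $Q_m=\sum_{i=0}^mF_iG_{m-i}$, where
$$
(F_i)_{s,h}=\sum_xf_i^h(sx)\chi(x),\qquad (G_i)_{h,t}=\sum_xg_i^h(xt)\chi(x).
$$

Put $F=[F_0,\dots,F_K]$. Stack $G_K,\dots,G_0$ from top to bottom to form $G$. Let $T$ shift these blocks up by one place, filling in with zero. Then $FT^iG=Q_{K-i}$ for $i=0,1,2$, with inner dimension $N=(K+1)Hd$. The tables $Q'_m$ of $\mu'$ factor in the same way.

Take $d=7$. When every $\chi_c=I$, condition (A) makes $F$ injective and $G$ surjective. So $Q_K$ has rank $N$ on a relatively open set of encodings. For each encoding in this set, Lemma 1 gives $Q_k=Q_{k+1}Q_K^+Q_{k+1}$.

Apply Lemma 1 again, with $M_i=Q'_{K-i}$ and $\hat M_i=Q_{K-i}$. The norm bounds hold because the out-of-frame weights sum to at most one. We obtain $Q'_k-Q_k=O(\delta)$.

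The middle words $x$ have length at most 6. By Lemma 2, the linear maps $\mu_k\mapsto Q_k$ for these encodings have no common kernel. Their domain is finite dimensional, so finitely many of them are jointly injective. Hence $\mu'_k-\mu_k=O(\delta)$.

**Aligning the hidden states.** View $\mu_0=f_0g_0$ as a $4^\ell\times4^{\ell'}$ matrix. By (A) it has rank $H$. Choose $H$ rows $\mathcal R$ and $H$ columns $\mathcal C$ on which it is invertible.

For small $\delta$, the corresponding submatrix $f'_0[\mathcal R]\,g'_0[\mathcal C]$ of $\mu'_0$ is also invertible. So we can replace $(f',g')$ by $(f'B,B^{-1}g')$, for an invertible real matrix $B$, to arrange that $f'_0[\mathcal R]=f_0[\mathcal R]$. This leaves $\mu'$ unchanged, and we will not use nonnegativity of the factors. Then
$$
g_0'=f_0[\mathcal R]^{-1}\mu'_0[\mathcal R,\cdot]=g_0+O(\delta),\qquad
f_0'=\mu'_0[\cdot,\mathcal C]\,g'_0[\mathcal C]^{-1}=f_0+O(\delta).
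$$

**Descending through the levels.** Put $\alpha_i=f'_i-f_i$ and $\beta_i=g'_i-g_i$. Suppose these are $O(\delta)$ for all $i<k$, where $1\le k\le\max(\ell,\ell')$.

If $k=1$ or level $k$ is out of frame, then $\mu_k'-\mu_k=O(\delta)$. Subtracting the two versions of (3) gives
$$f_0'\beta_k+\alpha_kg_0'=O(\delta).$$
Otherwise $k\ge2$ and level $k+1$ is out of frame. At that level, every product in (3) other than the first two and the last two has both indices below $k$. So
$$f_0'\beta_{k+1}+f_1'\beta_k+\alpha_kg_1'+\alpha_{k+1}g_0'=O(\delta).$$

In each case the left side is a linear map of the unknowns that is within $O(\delta)$ of the injective map in (B) or (C). For small $\delta$ it is bounded below, so $\alpha_k,\beta_k=O(\delta)$. By induction, $f'-f$ and $g'-g$ are $O(\delta)$, and hence so is $\mu'-\mu$. ∎

### A.4 Proof of Theorem 3

**(i)** Only $k\le\max(\ell,\ell')$ matters in Definition 3. So general position asks that finitely many matrices, with entries linear in $(f,g)$, have full column rank. It suffices to give one example for each matrix separately. Each then fails only on a proper algebraic subset. In our examples, every entry of $f_i$ and $g_i$ is a single word.

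For (A), choose words with $4H$ distinct prefixes of length $\ell-3$, and words with $4H$ distinct suffixes of length $\ell'-3$. This is possible because $4H\le4^{L-3}$.

For (B), choose $H$ distinct words for $f_0$, each ending in A. Choose $H$ distinct words for $g_0$, each with $k$-th letter C if $k\le\ell'$. When both terms of the map are present, words from $f_0\beta_k$ have A at position $\ell$, and words from $\alpha_kg_0$ have C there. So the map sends distinct basis elements to distinct words, and is injective. The same is true when only one term is present.

For (C), give the entries of $f_0$ and $f_1$ distinct prefixes of length $\ell-1$, each ending in A. Give the entries of $g_0$ and $g_1$ distinct suffixes of length $\ell'-1$, each with $(k-1)$-th letter C if $k\le\ell'$. This is possible because $2H\le4^{L-2}$. Position $\ell-1$ now separates the $\beta$ terms from the $\alpha$ terms. Again distinct basis elements go to distinct words.

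**(ii)** By symmetry, assume $L=\ell$. Take any weights $\mu$ on words of length at most $\ell+\ell'$. Use one state for each word $s$ of length $\ell$, with left factor $s$ and right factor $\sum_t\mu(st)\,t$. Use one more state whose left factor is the restriction of $\mu$ to words shorter than $\ell$, and whose right half is empty. This represents $\mu$ with $4^\ell+1$ states. ∎

### A.5 Proof of Corollary 1

On the admissible weights, the restriction map $\mu\mapsto q^{\rm out}$ is continuous and, by Theorem 1 or 2, injective. The admissible weights form an analytic set, being a continuous image of a Borel set of factors. So the inverse map is Borel measurable, by Souslin's theorem. Thus $q^z$ is one fixed measurable function of $q^{\rm out}$, and (1) applies. ∎

## B Details on Estimation

*Proof of Proposition 1.* **(i)** The matrix $[\hat P_1,\hat P_2]$ is an average of $b$ independent copies of a matrix with Frobenius norm at most $\sqrt d$. Its expected Frobenius error is therefore at most $\sqrt{d/b}$. Changing one read changes that error by at most $2\sqrt d/b$.

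By McDiarmid's inequality, the error is at most $\delta$ with probability at least $1-\eta$. On this event, the $3Hd$-th singular value of $\hat P_1$ is at least $\sigma-\delta\ge2\sigma/3\ge2\delta$. The true and empirical tables for frames 1 and 2 have norm at most one. Lemma 1 gives the bound $4\delta/(2\sigma/3)^2=9\delta/\sigma^2$.

**(ii)** Let $q_b$ be the empirical distribution of the reads. The sample space is finite, and the likelihood assumption gives
$$
\mathrm{KL}(q_b\,\|\,\hat q^{\rm out})\le\mathrm{KL}(q_b\,\|\,q^{\rm out})\le\chi^2(q_b\,\|\,q^{\rm out})=O_P(1/b).
$$
By Pinsker's inequality and the triangle inequality, $\|\hat q^{\rm out}-q^{\rm out}\|_1=O_P(b^{-1/2})$. Theorem 2, applied to each pair, gives the same rate for $\hat\mu$. Finally, $q^z$ is a locally Lipschitz function of $\mu$. ∎

## C Details on the V(D)J Model

### C.1 Proof of Theorem 4(i)

Fix a gene pair. We use only the supports of $f$ and $g$.

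**Condition (A).** A left half of length $\ell-i$ has at most $i$ letters trimmed from $V$. So it agrees with $V$ in its first $|V|-i$ letters.

For $i=1,2,3$, we can trim exactly $i$ letters and insert $n_1$ letters, the first of which differs from the letter it replaces. The resulting word is in the support of $f_i$, and it first differs from $V$ at position $|V|-i+1\le\ell-3$. No $f_{i'}$ with $i'<i$ gives weight to such a prefix. Since $f_0\neq0$, the four marginals are triangular, and hence independent.

The same argument, reading $J$ from the right, applies to $g_0,\dots,g_3$.

**Condition (C).** Let $k\ge2$, and suppose
$$
Z:=f_0\beta_{k+1}+f_1\beta_k=-(\alpha_kg_1+\alpha_{k+1}g_0),\qquad(\beta_k,\beta_{k+1})\ne0.
$$
We first find a word $V^*$, equal to $V$ except possibly in its last letter, and a word $t$, such that
$$
Z(V^*x\,t)\ne0\quad\text{for every word }x\text{ of length }n_1-1. \tag{5}
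$$

- If $\beta_k\ne0$, change the last letter of $V$ and take $t$ in the support of $\beta_k$. Every word in the support of $f_0$ begins with $V$. So $Z(V^*xt)=f_1(V^*x)\beta_k(t)$, which is nonzero by positivity.
- If $\beta_k=0$, take $V^*=V$ and $t=\mathrm At'$, with $t'$ in the support of $\beta_{k+1}$. Then $Z(Vxt)=f_0(Vx\mathrm A)\beta_{k+1}(t')\ne0$.

By the second expression for $Z$, each word in (5) ends in a word from the support of $g_0$ or $g_1$. A right half of length $\ell'$ begins with a whole D gene of length $\lambda$. One of length $\ell'-1$ begins with at least $\lambda-1$ consecutive letters of a D gene. In both cases, its last $\ell'-1$ letters begin with a word of $\mathcal D$.

So every word in (5) shows a word of $\mathcal D$ in the window of positions
$$\ell-k+1,\ \dots,\ \ell-k+\lambda-1.$$
This window starts at or before position $\ell-1$. The free letters $x$ occupy positions $|V|+1,\dots,\ell-1$.

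If the window meets $x$, then (G1) lets us choose a letter of $x$ that no word of $\mathcal D$ has at that position, a contradiction. Otherwise the window lies inside $V^*$. Its first $\lambda-2$ letters then occur in $V$, contradicting (G2). Hence $\beta_k=\beta_{k+1}=0$.

It remains to consider $\alpha_kg_1+\alpha_{k+1}g_0=0$. Every word in the support of $g_0$ ends in $J$, while some word in the support of $g_1$ does not. Evaluating on words with that ending gives $\alpha_k=0$. Then $\alpha_{k+1}=0$ because $g_0\neq0$.

**Condition (B).** For $k\ge3$, this is (C) at index $k-1$, with $\alpha_{k-1}=\beta_{k-1}=0$.

For $k=1,2$, suppose $f_0\beta_k=-\alpha_kg_0$ with $\beta_k\ne0$. By positivity, the support of the left side contains words with each of the four nucleotides at position $\ell$. On the right side, position $\ell$ holds the $k$-th letter of a longest D gene. Since $k\le\lambda-1$, this contradicts (G1). So $\beta_k=0$, and then $\alpha_k=0$. ∎

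### C.2 Proof of Theorem 4(ii) and (iii)

By (4), it suffices to show that $F$ is injective and $G$ is surjective.

**(ii)** Take the scalar encoding $\chi_c=t$, and the three rows of $F$ belonging to the three V genes. Their entries are polynomials in $t$. In each row, the highest power of $t$ occurs only in the column given by the frame of that gene's longest left half. These three columns are different. So exactly one term of the determinant attains the highest degree, and the determinant is a nonzero polynomial.

The same holds for $G$. The rank condition therefore holds for all but finitely many $t\in[-1,1]$.

**(iii)** At $\chi_c=1$, and up to the common normalization of $\mu$, the entries of $F$ and $G$ are polynomials in the parameters. The parameters range over a product of simplices. So it suffices to find one point, possibly on the boundary, where both matrices have full rank.

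Give each state three V genes and three J genes that no other state uses. Make the insertions empty, and fix the D segment that accompanies each J gene. Trim the three V genes deterministically so that their left halves lie in the three frames, and do the same for the J genes. Then $F$ and $G$ each contain a $3H\times3H$ permutation matrix with positive weights. ∎
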